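# INTEGRAL TESTS AND A SHARP DIOPHANTINE BOUND FOR WEIGHTED EMPIRICAL PROCESSES OF KRONECKER SEQUENCES

Claude

*Autonomous unpublished manuscript*

Key words and phrases: discrepancy, Glivenko-Cantelli theorem, integral test, Kronecker sequence, Littlewood's conjecture, weighted empirical process.

## 1. INTRODUCTION AND MAIN RESULTS

Let $\theta$ be a single random vector, uniformly distributed on $[0,1]^d$, $d\in\mathbb N$. Let $X_k=(\{k\theta_1\},\dots,\{k\theta_d\})$, $k\in\mathbb N$, be the Kronecker sequence it generates, and put

$$F_n(t)=n^{-1}\#\{k\le n: X_k\le t\},\qquad t\in(0,1]^d.$$

(Inequalities between vectors are meant coordinatewise, and $|t|$ is the product of the coordinates of $t$.) Every $X_k$ has distribution function $|t|$, but the whole sequence is determined by its first term. We study the almost sure behaviour of

$$V_n(t)=\frac{n^{\alpha}}{(\log\log n)^{\kappa}}\,\frac{F_n(t)-|t|}{q(|t|)},\qquad 0\le\alpha<1,\ \kappa\ge0. \tag{1.1}$$

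For independent uniform vectors and $\kappa=\alpha\le1/2$, Einmahl and Mason [5] showed that one integral decides whether $\sup|V_n|$ stays bounded. Their result joins the weighted Glivenko-Cantelli theorem ($\alpha=0$) to the law of the iterated logarithm ($\alpha=1/2$). Behind their integral lies the series $\sum a_n(\log(1/a_n))^{d-1}$, which is also the series in Gallagher's theorem [8] on multiplicative Diophantine approximation. This suggests that their test does not depend on independence.

For Kronecker sequences the sharp result in the literature is unweighted. Beck [1] proved, for positive increasing $\varphi$, that $n\sup_t|F_n(t)-|t||=O((\log n)^d\varphi(\log\log n))$ a.s. if and only if $\sum1/\varphi(j)<\infty$.

We determine the behaviour of (1.1) for all $\alpha<1$, for the weights considered in [5]. Up to $\alpha=1/2$ the test is exactly that of the independent case. Beyond $1/2$, where independent samples obey no such law, the exponent in the test is reflected about $1/2$. The reason is a deterministic bound with no logarithmic loss, which holds for every $\theta$ that generates an equidistributed sequence.

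As in [5], let $Q_\tau$ consist of the functions $q:(0,1]\to(0,\infty)$ that have a positive lower bound on each interval $[\delta,1]$ and for which $q(\sigma)/\sigma^\tau$ is non-increasing near $0$. Write

$$\gamma=\max(\alpha,1-\alpha),\qquad
A(q)=\int_{0+}\left(\frac{\sigma^{1-\alpha}}{q(\sigma)(\log\log(1/\sigma))^{\kappa}}\right)^{1/\gamma}\frac{(\log(1/\sigma))^{d-1}}{\sigma}\,d\sigma .$$

**THEOREM 1.** Let $d\in\mathbb N$, $\alpha\in[0,1)$, $\kappa\ge0$ and $q\in Q_{1-\alpha}$. If $A(q)<\infty$, then

$$\lim_{n\to\infty}\sup_t|V_n(t)|=0\quad\text{a.s.} \tag{1.2}$$

If $A(q)=\infty$, then

$$\limsup_{n\to\infty}\sup_t|V_n(t)|=\infty\quad\text{a.s.} \tag{1.3}$$

For $\alpha\le1/2$ and any fixed $r\in\mathbb N$, (1.3) remains true when the supremum is restricted to those $t$ with $nF_n(t)\ge r$.

For $\kappa=\alpha\le1/2$, $A(q)$ is the integral $A_{d,\alpha}(q)$ of [5]. In this range there are two differences from the independent case. The limit set at $\alpha=1/2$ shrinks to $\{0\}$, and truncation at the $r$-th order statistic, which enlarges the class of admissible weights in [5, Theorem 2], gains nothing.

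In the next theorem $\theta$ is not random. Call $\theta$ *totally irrational* if $1,\theta_1,\dots,\theta_d$ are linearly independent over $\mathbb Q$. Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. For $m\in\mathbb Z^d$ put $\bar m_i=\max(1,|m_i|)$ and $\Pi(m)=\prod\bar m_i$. Define

$$L_n=\max_{1\le k\le n}\frac1{k\|k\theta_1\|\cdots\|k\theta_d\|},\qquad
L_n^*=\max_{0<\max|m_i|\le n}\frac1{\Pi(m)\|m\cdot\theta\|},$$

$$D_n=\sup_t\frac{n^\alpha|F_n(t)-|t||}{|t|^{1-\alpha}}.$$

Let $D_n^{\pm}$ be the largest of the $2^d$ values of $D_n$ for the vectors $(\pm\theta_1,\dots,\pm\theta_d)$. This amounts to weighting at each corner of the cube.

**THEOREM 2.** Let $d\in\mathbb N$ and $\alpha\in[0,1)$. There are $c,C>0$, depending only on $d$ and $\alpha$, such that for every totally irrational $\theta$ and every $n$

$$D_n\le C\left(L_n^{1-\alpha}+(L_n^*)^{\alpha}\right). \tag{1.4}$$

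Conversely,

$$\max_{k\le n}D_k^{\pm}\ge cL_n^{1-\alpha}\qquad\text{and}\qquad \max_{k\le n^dL_n^*}D_k\ge c(L_n^*)^\alpha. \tag{1.5}$$

The two terms correspond to two obstructions. A close return to a corner puts a point in a box that expects $1/L_n$ points. A near relation $m\cdot\theta\approx0 \pmod 1$ leaves empty a box that expects about $L_n^*$ points. For typical $\theta$ the quantities $L_n$ and $L_n^*$ have the same upper functions, which explains the exponent $\gamma$.

Away from $\alpha=1/2$ the weight need not be a function of $|t|$, and monotonicity is the only regularity required.

**THEOREM 3.** Let $d\in\mathbb N$ and $\alpha\in[0,1)$, $\alpha\ne1/2$. Let $w:(0,1]^d\to(0,\infty)$ be non-decreasing in each coordinate. Then almost surely

$$\limsup_{n\to\infty}\sup_t\frac{n^\alpha|F_n(t)-|t||}{w(t)}=0\ \text{ or }\ \infty,$$

according as

$$J(w)=\int_{(0,1]^d}\left(\frac{|t|^{1-\alpha}}{w(t)}\right)^{1/\gamma}\frac{dt}{|t|}$$

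is finite or infinite.

The same estimates give a strong law for unbounded functions. Khinchin conjectured that $n^{-1}\sum f(X_k)\to\int f$ a.s. for all measurable indicators $f$, and Marstrand [10] disproved this. For monotone $f$, however, integrability suffices. The case $d=1$ is essentially due to Oskolkov [12].

**THEOREM 4.** Let $d\in\mathbb N$. Let $f$ be almost everywhere continuous on $(0,1]^d$ with $|f|\le g$, where $g$ is integrable and non-increasing in each coordinate. Then $n^{-1}\sum_{k\le n}f(X_k)\to\int f$ a.s.

We close the list with two consequences of Theorem 2.

**COROLLARY 1.** Let $\theta$ be totally irrational and $\alpha\in[0,1)$. Let $\varphi$ be positive and non-decreasing with $\varphi(x^2)=O(\varphi(x))$. Then $D_n^\pm=O(\varphi(n))$ if and only if $L_n^{1-\alpha}+(L_n^*)^\alpha=O(\varphi(n))$.

**COROLLARY 2.** Let $\theta$ be totally irrational and $\alpha\in(0,1)$. Then $\sup_nD_n<\infty$ if and only if $\inf_kk\|k\theta_1\|\cdots\|k\theta_d\|>0$.

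Some remarks follow. The proofs are in section 2.

**Remark 1.** Take $\kappa=0$ and $q(\sigma)=\sigma^{1-\alpha}(\log(e/\sigma))^b$ with $b\ge0$. Then (1.2) holds exactly when $b>d\gamma$. Interpolating between Beck's theorem and the pigeonhole bound $F_n(t)\le L_n|t|$ gives only the sufficient condition $b>d$, which is twice the true exponent at $\alpha=1/2$. On the finer scale

$$q(\sigma)=\sigma^{1-\alpha}\big((\log(1/\sigma))^d\varphi(\log\log(1/\sigma))\big)^\gamma,$$

with $\varphi$ increasing, the test becomes Beck's series $\sum1/\varphi(j)$.

**Remark 2.** Every point set has $D_n\ge1/2$, as one sees from a box with $n|t|=1/2$. So boundedness of $D_n$ is the best possible behaviour. Littlewood's conjecture is elementary for pairs that are not totally irrational. By Corollary 2 it is therefore equivalent, for any fixed $\alpha\in(0,1)$, to the statement that $D_n$ is unbounded for every totally irrational $\theta\in\mathbb R^2$. The possible exceptions have Hausdorff dimension zero [6]. Nothing is claimed here about the conjecture itself.

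**Remark 3.** Inequality (1.4) is false for $\alpha=1$: a badly approximable number has bounded $L_n=L_n^*$ but unbounded $n\sup|F_n(t)-t|$. Beck's theorem is neither used nor reproved below. Theorem 3 makes no assertion for $\alpha=1/2$, where a series in its proof ceases to be geometric.

**Remark 4.** The closest earlier result to Theorem 2 appears to be that of Chow and Technau [3]. They bound a smoothed, unweighted discrepancy in terms of multiplicative approximation, and connect it with Littlewood's conjecture. Counting lattice points in boxes through the dual lattice, as in Proposition 1, is a known technique; see Skriganov [13] and Technau and Widmer [15]. Near relations also give the lower bound in [1]. The decisive step here is Proposition 2. It uses convexity under dilation to show that the two obstructions above control all the intermediate ones.

## 2. PROOFS

We use four known facts. Lebesgue measure is denoted by $\mathrm{Leb}$.

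**FACT 1.** (Gallagher [8].) Let $U_1\supset U_2\supset\cdots$ be measurable subsets of $[0,1)^d$ such that $0\le t'\le t\in U_k$ implies $t'\in U_k$. If $\sum\mathrm{Leb}(U_k)=\infty$, then $P(X_k\in U_k\text{ i.o.})=1$.

**FACT 2.** (Duffin and Schaeffer [4] for $d=1$; Sprindžuk [14] for $d\ge2$.) Let $\psi:\mathbb N^d\to[0,\infty)$ be constant on each block $\prod[2^{j_i},2^{j_i+1})$, and let $\sum\psi(m)=\infty$. Then a.s. $\|m\cdot\theta\|\le\psi(m)$ for infinitely many $m$.

(For $d=1$ the theorem of [4] applies because Euler's function has average at least $c2^j$ on the $j$-th block. For $d\ge2$ the primitive vectors fill at least a fixed proportion of every block, and the corresponding events are pairwise independent.)

**FACT 3.** (Selberg; see [11, Chapter 1].) For a bounded interval $I$ and $H>0$ there are continuous functions $S^-\le1_I\le S^+$ with $S^\pm(x)=O(x^{-2})$ and $\int|S^\pm-1_I|=1/H$, whose Fourier transforms vanish outside $[-H,H]$.

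**FACT 4.** (Henk [9]; the lower bound is elementary.) Let $\lambda_1\le\dots\le\lambda_D$ be the successive minima of a symmetric convex body $B\subset\mathbb R^D$ with respect to a lattice $\Gamma$. Then, with constants depending only on $D$,

$$\#(\Gamma\cap\rho B)\asymp\prod_i\max(1,\rho/\lambda_i),\qquad\rho>0.$$

Constants $c,C$ may change from line to line, and never depend on $\theta$, $n$ or $\varepsilon$. We may assume throughout that $\theta$ is totally irrational. Put $\Delta_n(t)=n(F_n(t)-|t|)$, and consider the unimodular lattice in $\mathbb R^{d+1}$ and its dual,

$$\Lambda=\{(k,k\theta-p):k\in\mathbb Z,\ p\in\mathbb Z^d\},\qquad
\Lambda^*=\{(m_0-m\cdot\theta,m):m_0\in\mathbb Z,\ m\in\mathbb Z^d\}.$$

Then $\Delta_n(t)$ is the number of points of $\Lambda$ in $(0,n]\times[0,t]$ minus the volume of this box.

For $s=(s_0,\dots,s_d)$ in $\mathcal S=(0,\infty)\times(0,1]^d$ write $|s|=s_0\cdots s_d$ and

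$$N(s)=\#\Big(\Lambda\cap\prod_{i=0}^d[-s_i,s_i]\Big).$$

- Call $s$ *occupied* if some integer $1\le k\le s_0$ satisfies $\|k\theta_i\|\le s_i$ for $i=1,\dots,d$.
- Call $s$ *resonant* if some non-zero $\xi\in\Lambda^*$ satisfies $|\xi_i|\le1/s_i$ for $i=0,\dots,d$.

If $|s|>1$, then $s_0>1$, so such a $\xi$ has $m\ne0$. Union bounds over $k$ and $m$ give

$$P(s\text{ occupied})\le2^d|s|,\qquad P(s\text{ resonant})\le2\cdot3^d/|s|. \tag{2.1}$$

Since $L_n^*\ge2$, the definitions also give

$$s\text{ occupied and }s_0\le n\ \Longrightarrow\ |s|\ge1/L_n, \tag{2.2}$$

$$s\text{ resonant and }s_1,\dots,s_d\ge1/n\ \Longrightarrow\ |s|\le L_n^*. \tag{2.3}$$

**PROOF OF THEOREM 2.** We need three propositions. The first deals with large boxes.

**PROPOSITION 1.** Let $s\in\mathcal S$ and let $h\ge0$ be an integer. Suppose that $(2^{-j_0}s_0,\dots,2^{-j_d}s_d)$ is not resonant for any non-negative integers $j_i$ with sum $h$. Then every axis-parallel box $R\subset\mathbb R^{d+1}$ with sides at most $s_0,\dots,s_d$ satisfies

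$$|\#(\Lambda\cap R)-\mathrm{Leb}(R)|\le C_1(h+1)^{d+1}2^{-h}|s|, \tag{2.4}$$

where $C_1$ depends only on $d$. In particular,

$$N(s)\le C|s|\quad\text{if }s\text{ is not resonant}. \tag{2.5}$$

**PROOF.** Apply Fact 3 to the $i$-th side of $R$ with $H=2^h/s_i$. Telescoping the product gives

$$\prod_iS_i^+-\sum_i(S_i^+-S_i^-)\prod_{l\ne i}S_l^+\ \le\ 1_R\ \le\ \prod_iS_i^+ .$$

The integrals of both outer functions differ from $\mathrm{Leb}(R)$ by at most $C2^{-h}|s|$. Their Fourier transforms vanish unless $|\xi_i|\le2^h/s_i$ for all $i$, and are bounded by $C\prod\min(s_i,1/|\xi_i|)$. By Poisson summation it remains to sum this product over the non-zero $\xi\in\Lambda^*$ in that range.

Given such a $\xi$, let $j_i\in\{0,\dots,h\}$ be minimal with $|\xi_i|\le2^{j_i}/s_i$, and put $\ell=\sum j_i$. The product is at most $2^{d+1-\ell}|s|$, and the hypothesis forces $\ell>h$.

Fix $j=(j_i)$ and choose a non-negative integer vector $j'\le j$ with sum $h$. The box $\{|\xi_i|\le2^{j_i}/s_i\}$ is a union of $2^{d+1+\ell-h}$ boxes with sides $2^{j_i'}/s_i$. Each of these contains at most one point of $\Lambda^*$, since the difference of two would violate the hypothesis. So each $j$ contributes at most $C2^{-h}|s|$. There are at most $(h+1)^{d+1}$ values of $j$, and (2.4) follows. For (2.5) take $h=0$. ∎

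The second proposition compares a small box with a large one. For $s\in\mathcal S$ and $\lambda\ge1$ let

$$s^\lambda=(\lambda s_0,\min(\lambda s_1,1),\dots,\min(\lambda s_d,1)).$$

For $I\subset\{1,\dots,d\}$ and $0<\rho\le1$, let $s^{I,\rho}$ have coordinates $\rho s_i$ for $i\in I\cup\{0\}$ and $1$ otherwise. If $s$ is occupied, let $\rho_I$ be the least $\rho$ for which $s^{I,\rho}$ is occupied, and put

$$\nu(s)=\min_I|s^{I,\rho_I}|.$$

**PROPOSITION 2.** If $s$ is occupied, $\lambda\ge1$ and $0\le\beta\le1$, then

$$\frac{N(s)}{|s|^\beta}\le C\left(\frac{N(s^\lambda)}{|s^\lambda|^\beta}+\nu(s)^{-\beta}\right). \tag{2.6}$$

**PROOF.** Put $G(\rho)=N(s^\rho)/|s^\rho|^\beta$. The points $1/s_1,\dots,1/s_d$ cut $[1,\lambda]$ into at most $d+1$ intervals. It suffices to prove $G(a)\le C(G(b)+\nu(s)^{-\beta})$ for each such interval $[a,b]$.

Let $I=\{i\ge1:bs_i\le1\}$. For $\rho\in[a,b]$, the coordinates of $s^\rho$ are $\rho s_i$ for $i\in I\cup\{0\}$ and $1$ otherwise. Let $\Lambda_I$ and $B_I$ be the projections of $\Lambda$ and $\prod[-s_i,s_i]$ on the coordinates in $I\cup\{0\}$. Then $\Lambda_I$ is a lattice. Each omitted coordinate allows two or three values of $p_i$, so $N(s^\rho)\asymp\#(\Lambda_I\cap\rho B_I)$ on $[a,b]$. By Fact 4, $G\asymp G_I$ on $[a,b]$, where

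$$G_I(\rho)=\prod_l\max(1,\rho/\lambda_l)\Big/\prod_{i\in I\cup\{0\}}(\rho s_i)^{\beta},\qquad\rho>0,$$

and the $\lambda_l$ are the successive minima of $B_I$ with respect to $\Lambda_I$.

For $\rho<1$, a non-zero point of $\Lambda_I\cap\rho B_I$ has $k\ne0$. Hence $\lambda_1=\rho_I\le1\le a$, and

$$G_I(\lambda_1)=|s^{I,\rho_I}|^{-\beta}\le\nu(s)^{-\beta}.$$

Now $\log G_I$ is a convex function of $\log\rho$. Therefore $G_I(a)\le\max(G_I(\lambda_1),G_I(b))$, as required. ∎

The third proposition produces an empty box.

**PROPOSITION 3.** Let $m\in\mathbb Z^d\setminus\{0\}$ and $1\le n\le1/(4\|m\cdot\theta\|)$. There is a $t$ with $1/(8d\bar m_i)\le t_i\le1/\bar m_i$ for all $i$ and $|\Delta_n(t)|\ge cn/\Pi(m)$.

**PROOF.** Assume $m_1\ne0$. Put $t_1'=3/(8|m_1|)$, $t_1''=5/(8|m_1|)$, and $t_i'=t_i''=1/(8d\bar m_i)$ for $i\ge2$. On $[0,t'']\setminus[0,t']$ we have $1/4<|m\cdot x|<3/4$, whereas $\|m\cdot X_k\|\le1/4$ for $k\le n$. So this set contains none of $X_1,\dots,X_n$, and

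$$\Delta_n(t')-\Delta_n(t'')=\tfrac14(8d)^{1-d}\,n/\Pi(m).$$

One of $t'$, $t''$ is as required. ∎

We now prove (1.4). Let $s=(n,t)$ and $v=|s|$. We must show that

$$|\Delta_n(t)|\le Cv^{1-\alpha}\left(L_n^{1-\alpha}+(L_n^*)^\alpha\right). \tag{2.7}$$

First let $v>L_n^*$, and take the largest $h$ with $2^{-h}v>L_n^*$. Each vector $u$ in the hypothesis of Proposition 1 has $|u|>L_n^*$, and $u_i\ge|u|/u_0\ge1/n$ for $i\ge1$. By (2.3) it is not resonant. Since $\alpha<1$ and $2^{-h}v\le2L_n^*$, (2.4) gives

$$|\Delta_n(t)|\le C2^{-\alpha h}v\le Cv^{1-\alpha}(L_n^*)^\alpha.$$

Next let $v\le L_n^*$. Then $v\le v^{1-\alpha}(L_n^*)^\alpha$, so only $nF_n(t)$ needs a bound. It vanishes unless $s$ is occupied, and it is at most $N(s)$. Assume that $s$ is occupied, with witness $k$. By (2.2), $\nu(s)\ge1/L_n$.

Choose $\lambda>1$ with $|s^\lambda|=2L_n^*$. We claim that $s_i^\lambda\ge1/n$ for $i\ge1$.

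- If $\lambda\le2L_n^*$, this follows from $s_i^\lambda\ge|s^\lambda|/(\lambda n)$.
- If $\lambda>2L_n^*$, take $m$ to be $k$ times the $i$-th unit vector. This gives $L_n^*\ge1/(nt_i)$, so $\lambda t_i\ge1/n$.

By (2.3) and (2.5) we get $N(s^\lambda)\le CL_n^*$. Now (2.6) with $\beta=1-\alpha$ yields (2.7).

For (1.5), let $k$ attain the maximum in $L_n$, and choose the signs so that $X_k=(\|k\theta_i\|)_i$. Then $k|X_k|=1/L_n\le1/2$, so $\Delta_k(X_k)\ge1/2$. This is the first inequality.

Finally let $m$ attain the maximum in $L_n^*$. If $\|m\cdot\theta\|>1/4$, then $L_n^*<4$ and $D_1\ge1/2$ suffices. Otherwise apply Proposition 3 with sample size $k=\lfloor1/(4\|m\cdot\theta\|)\rfloor\le n^dL_n^*$. It gives $D_k\ge c(k/\Pi(m))^\alpha\ge c(L_n^*)^\alpha$. ∎

**PROOF OF THEOREM 1.** Write $q_0(\sigma)=q(\sigma)/\sigma^{1-\alpha}$. This function is bounded away from $0$ on $(0,1]$, and

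$$|V_n(t)|=\frac{|\Delta_n(t)|}{(n|t|)^{1-\alpha}q_0(|t|)(\log\log n)^\kappa}. \tag{2.8}$$

For $b>0$ and large $n$, the sequence $M_b(n)=(q_0(n^{-b})(\log\log n)^\kappa)^{1/\gamma}$ is non-decreasing. The substitution $\sigma=x^{-b}$ shows that, for each $b$,

$$A(q)<\infty\iff\sum_n\frac{(\log n)^{d-1}}{nM_b(n)}<\infty. \tag{2.9}$$

We also use that $\mathrm{Leb}\{t:|t|\le a\}\asymp a(\log(1/a))^{d-1}$ for $a\le1/2$.

Let $M$ be any non-decreasing positive sequence with $\sum(\log n)^{d-1}/(nM(n))<\infty$, and let $\varepsilon>0$. For large $k$,

$$P\Big(k\prod_i\|k\theta_i\|<\frac1{\varepsilon M(k)}\Big)\le\frac{C(\log k)^{d-1}}{\varepsilon kM(k)}+k^{-3/2},$$

$$\sum_{\max|m_i|=k}P\Big(\Pi(m)\|m\cdot\theta\|<\frac1{\varepsilon M(k)}\Big)\le\frac{C(\log k)^{d-1}}{\varepsilon kM(k)}.$$

Since $M(n)\uparrow\infty$, the Borel-Cantelli lemma gives

$$L_n+L_n^*=o(M(n))\quad\text{a.s.} \tag{2.10}$$

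Assume $A(q)<\infty$. As in [5] we split the cube at $|t|=n^{-1/2}$. By (2.8), (1.4) and (2.10),

$$\sup_{|t|\le n^{-1/2}}|V_n(t)|\le\frac{D_n}{M_{1/2}(n)^\gamma}\le C\Big(\frac{L_n+L_n^*}{M_{1/2}(n)}\Big)^\gamma\to0\quad\text{a.s.}$$

For the other $t$, use (2.7) with some $\alpha'\in(\alpha,1)$ in place of $\alpha$, and (2.10) with $M(n)=(\log n)^{d+1}$. This gives

$$\sup_{|t|\ge n^{-1/2}}|V_n(t)|=O\big((\log n)^{d+1}n^{-(\alpha'-\alpha)/2}\big)\quad\text{a.s.},$$

and (1.2) is proved.

Now assume $A(q)=\infty$. Put $M=M_2$ and let $\varepsilon>0$ be small.

Let $\alpha\le1/2$. By (2.9), Fact 1 and the Borel-Cantelli lemma, a.s. there are infinitely many $k$ with

$$k^{-2}\le|X_k|\le\varepsilon/(kM(k)).$$

For such $k$ put $n=rk$ and $t_i=\min(r\{k\theta_i\},1)$. The box $[0,t]$ contains $X_k,X_{2k},\dots,X_{rk}$. Moreover $|t|\ge k^{-2}$ and $n|t|\le r^{d+1}\varepsilon/M(k)\le1/2$. Hence $nF_n(t)\ge r$ and $\Delta_n(t)\ge1/2$. For large $k$, (2.8) gives $|V_n(t)|\ge c\varepsilon^{\alpha-1}$.

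Let $\alpha>1/2$. For $m$ in the block $\prod[2^{j_i},2^{j_i+1})$ put $K=2^{j_1+\dots+j_d}$. Let $\psi(m)=\varepsilon/(KM(K))$ for large $K$, and $\psi(m)=0$ otherwise. By (2.9) and condensation, $\sum\psi(m)=\infty$. By Fact 2 and the Borel-Cantelli lemma, a.s. there are infinitely many $m$ with

$$K^{-2}\le\|m\cdot\theta\|\le\psi(m).$$

Take $n=\lfloor1/(4\psi(m))\rfloor$, which tends to infinity and is at most $K^2$. Proposition 3 gives a $t$ with $|t|\asymp1/K$ and $|\Delta_n(t)|\ge cn/K$. For large $K$, (2.8) then gives

$$|V_n(t)|\ge c\big(n/(KM(K))\big)^\alpha\ge c\varepsilon^{-\alpha}.$$

In both cases (1.3) follows, since $\varepsilon$ is arbitrary. ∎

**PROOF OF THEOREM 3.** Here we need a probability bound for each shape of box separately. For $s\in\mathcal S$ put

$$Y(s)=\sup\{|\Delta_n(t)|:n\le s_0,\ t\le(s_1,\dots,s_d)\}.$$

**PROPOSITION 4.** Let $s\in\mathcal S$ with $s_0\ge1$, and put $v=|s|$. Then $P(Y(s)>v)\le2^dv$. For $0<\eta\le1$ and all $y>0$,

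$$P(Y(s)>y)\le C_\eta v^\eta y^{-1-\eta}. \tag{2.11}$$

**PROOF.** We have $Y(s)\le v$ if $s$ is not occupied, and $Y(s)\le\max(v,N(s))$ always. The first claim follows from (2.1).

Let $z\ge v$ and choose $\lambda\ge1$ with $|s^\lambda|=z$. Suppose that $s$ is occupied, that $\nu(s)\ge1/z$, and that $s^\lambda$ is not resonant. Then (2.5) and (2.6) with $\beta=1/2$ give $N(s)\le C_0(vz)^{1/2}$, where $C_0\ge1$ depends only on $d$.

The exceptional events are unlikely. By (2.1), $s^\lambda$ is resonant with probability at most $C/z$. If $s$ is occupied and $\nu(s)<1/z$, then for some $I$ the vector $s^{I,\rho}$ is occupied, where $\rho$ is the largest number in $(0,1]$ with $|s^{I,\rho}|\le1/z$. This too has probability at most $C/z$.

For $y\ge C_0v$ take $z=y^2/(C_0^2v)$. We obtain $P(Y(s)>y)\le Cv/y^2$, which implies (2.11).

For $y<C_0v$, let $h\ge0$ be minimal with $C_1(h+1)^{d+1}2^{-h}v\le y$. Minimality gives $(h+1)^d2^h\le C_\eta(v/y)^{1+\eta}$. By Proposition 1 and (2.1), $P(Y(s)>y)\le C(h+1)^d2^h/v$, and (2.11) follows. ∎

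For $\tau\in(0,1]^d$ put

$$Z_\tau=\sup_n\sup_{t\le\tau}\frac{|\Delta_n(t)|}{(n|\tau|)^{1-\alpha}}.$$

We claim that, uniformly in $\tau$,

$$P(Z_\tau>2x)\le Cx^{-1/\gamma},\qquad x>0. \tag{2.12}$$

We may assume $x\ge1$. The probability is at most the sum of $P(Y(2^i,\tau)>xv^{1-\alpha})$ over $v=2^i|\tau|$, $i\ge0$. Put $v_1=x^{-1/(1-\alpha)}$ and $v_2=x^{1/\alpha}$, with $v_2=\infty$ if $\alpha=0$.

- The terms with $v\le v_1$ add up to at most $Cv_1$, by the first part of Proposition 4.
- For $v_1<v\le v_2$, (2.11) with $\eta=1$ bounds each term by $Cx^{-2}v^{2\alpha-1}$. The sum is at most $Cv_1$ if $\alpha<1/2$, and at most $C/v_2$ if $\alpha>1/2$.
- For $v>v_2$ choose $\eta$ with $\alpha(1+\eta)<1$. Each term is at most $Cx^{-1-\eta}v^{\alpha(1+\eta)-1}$, and the sum is at most $C/v_2$.

This proves (2.12).

For $j\in\{0,1,\dots\}^d$ let $\tau_j=(2^{-j_i})_i$ and define the *cell* $E_j=\prod(2^{-j_i-1},2^{-j_i}]$. Put $x_j=w(\tau_j)/|\tau_j|^{1-\alpha}$. With $\mathbf 1=(1,\dots,1)$ we have $w(\tau_{j+\mathbf 1})\le w\le w(\tau_j)$ on $E_j$. Therefore

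$$J(w)<\infty\iff\sum_jx_j^{-1/\gamma}<\infty. \tag{2.13}$$

Assume $J(w)<\infty$. For $t\in E_j$ and all $n$,

$$n^\alpha|F_n(t)-|t||/w(t)\le2^dZ_{\tau_j}/x_{j+\mathbf 1}.$$

By (2.12), (2.13) and the Borel-Cantelli lemma, a.s. the right side exceeds a given $\varepsilon$ for only finitely many $j$. On those cells $w$ is bounded away from $0$, and the left side tends to $0$ uniformly by Theorem 1 with $q=1$ and $\kappa=0$.

Assume $J(w)=\infty$ and $\alpha<1/2$. Then $\int w^{-1/(1-\alpha)}=\infty$. Apply Fact 1 to the sets $\{w\le\varepsilon k^{\alpha-1}\}$, with the faces $t_i=0$ adjoined. It gives $w(X_k)\le\varepsilon k^{\alpha-1}$ infinitely often. The jump of $F_k$ at $X_k$ forces $\sup_{t\le X_k}|\Delta_k(t)|\ge1/2$. So the upper limit in the theorem is at least $1/(2\varepsilon)$.

Assume $J(w)=\infty$ and $\alpha>1/2$. On the block with index $j$ put $\psi(m)=|\tau_j|\min(\varepsilon x_j^{-1/\alpha},1/8)$. By (2.13) and Fact 2, $\|m\cdot\theta\|\le\psi(m)$ for infinitely many $m$. Take $n=\lfloor1/(4\psi(m))\rfloor$, which tends to infinity. Proposition 3 gives a $t\le\tau_j$ with

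$$n^{\alpha-1}|\Delta_n(t)|/w(t)\ge c(n|\tau_j|)^\alpha/x_j\ge c\varepsilon^{-\alpha}.$$

Since $\varepsilon$ is arbitrary, the theorem is proved. ∎

**PROOF OF THEOREM 4.** We use the norm

$$\|Y\|_*=\sup_{P(B)>0}P(B)^{-1/2}\,\mathbb E(|Y|1_B).$$

It is equivalent to $\sup_yyP(|Y|>y)^{1/2}$ and is at most $(\mathbb EY^2)^{1/2}$.

**PROPOSITION 5.** Let $U$ be a union of cells and $u=\mathrm{Leb}(U)>0$. Then

$$\Big\|\sum_{k\le n}(1_U(X_k)-u)\Big\|_*\le C(nu)^{1/2}.$$

**PROOF.** Write $1_U-u=\sum_i(f_i(t_i)-u)+R$, where $f_i(t_i)$ is the integral of $1_U$ over the coordinates other than $t_i$.

The function $f_i$ equals a constant $b_l\in[0,1]$ on $(2^{-l-1},2^{-l}]$, and $\sum b_l2^{-l}=2u$. By (2.11) with $\eta=1$, $\|\Delta_n(t)\|_*\le C(n|t|)^{1/2}$. Apply this with $t_i=2^{-l}$ and all other coordinates equal to $1$. The contribution of $f_i$ then has norm at most $Cn^{1/2}\sum b_l2^{-l/2}$, and

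$$\sum_lb_l2^{-l/2}\le\sum_{2^{-l}\le u}2^{-l/2}+u^{-1/2}\sum_lb_l2^{-l}\le Cu^{1/2}.$$

The Fourier coefficient $\hat R(m)$ vanishes unless $m$ has at least two non-zero coordinates, and

$$|\hat R(m)|\le\sum_{j:E_j\subset U}\prod_i\min(2^{-j_i},1/|m_i|).$$

Put $e(l,l')=2^{-(l+l')/2-|l-l'|/4}$. For $a\in\mathbb N$, comparison with an integral gives

$$\sum_{p\in\mathbb Z\setminus\{0\}}\min\Big(2^{-l},\frac1{a|p|}\Big)\min\Big(2^{-l'},\frac1{a|p|}\Big)\le\frac Ca\,e(l,l').$$

The term $p=0$ is at most $e(l,l')$. Consequently

$$\sum_m|\hat R(am)|^2\le Ca^{-2}\sum_{j,j':E_j,E_{j'}\subset U}\prod_ie(j_i,j_i')\le Ca^{-2}u.$$

Let $k/k'=a/b$ in lowest terms. Then $\mathbb ER(X_k)R(X_{k'})=\sum_m\hat R(bm)\overline{\hat R(am)}$, which is at most $Cu/(ab)$ in modulus. Each pair $(a,b)$ arises from at most $n/\max(a,b)$ pairs $k,k'\le n$. Hence

$$\mathbb E\Big(\sum_{k\le n}R(X_k)\Big)^2\le Cnu\sum_{a,b}(ab)^{-3/2}\le Cnu.\qquad∎$$

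The rest is a truncation argument in the manner of Etemadi [7]. Let $G=\sum_{l\ge0}2^l1_{U_l}$ be integrable, where the $U_l$ are disjoint unions of cells with measures $u_l$. For $n=2^i$ put $G_n=G1_{\{G\le n\}}$. Proposition 5 and the Cauchy-Schwarz inequality give

$$P\Big(\Big|\sum_{k\le n}\Big(G_n(X_k)-\int G_n\Big)\Big|>\varepsilon n\Big)\le\frac C{\varepsilon^2n}\Big(\sum_{l\le i}2^lu_l^{1/2}\Big)^2\le\frac C{\varepsilon^2}\sum_{l\le i}2^{(l-i)/2}2^lu_l.$$

This is summable in $i$. Also $\sum P(G(X_k)>k)<\infty$, so a.s. $G_n(X_k)=G(X_k)$ for all $k\le n$ once $n$ is large. The averages of $G$ therefore converge to $\int G$ along the powers of two, and

$$\limsup_{n\to\infty}n^{-1}\sum_{k\le n}G(X_k)\le2\int G\quad\text{a.s.} \tag{2.14}$$

On $E_j$ let $G$ be the least number $2^l$, $l\ge0$, that is at least $g(\tau_{j+\mathbf 1})$. Then $|f|\le G$ and $\int G\le1+2^{d+1}\int g$.

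Let $T_r=(2^{-r},1]^d$. The function $f1_{T_r}$ is Riemann integrable, so its averages converge to its integral by equidistribution. Apply (2.14) to $G(1-1_{T_r})$ and let $r\to\infty$. ∎

**PROOF OF COROLLARY 1.** Changes of sign do not affect $L_n$ and $L_n^*$, so one direction is (1.4).

Conversely, (1.5) gives $L_n^{1-\alpha}=O(\varphi(n))$ and $(L_n^*)^\alpha=O(\varphi(n^dL_n^*))$. For $\alpha=0$ nothing more is needed. Let $\alpha>0$. Since $\varphi(x)$ is bounded by a power of $\log x$, we get $L_n^*\le n$ for large $n$. Hence $(L_n^*)^\alpha=O(\varphi(n^{d+1}))=O(\varphi(n))$. ∎

**PROOF OF COROLLARY 2.** By Theorem 2 it suffices to show that $L_n$ is bounded if and only if $L_n^*$ is. This transference principle is known and goes back to Cassels and Swinnerton-Dyer [2]. We include a short proof.

Suppose that $L_n^*\le K$ for all $n$. By (2.3) and (2.5), after enlarging $s_0$ if necessary, $N(s)\le CK$ whenever $|s|\le2K$. Fix an integer $r>CK$. For any $k$, the vector $s$ with $s_0=rk$ and $s_i=\min(r\|k\theta_i\|,1)$ has $N(s)\ge r$. Hence $r^{d+1}k\prod\|k\theta_i\|\ge|s|>2K$, and $L_n$ is bounded.

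Conversely, let $\delta=|m_0-m\cdot\theta|$ with $m_1\ne0$, say, and suppose that $\varepsilon=(\delta\Pi(m))^{1/d}<1$. Consider the points $(k,x)=(k,k\theta-p)$ of $\Lambda$ with $m_0k=m\cdot p$. Their projections $(k,x_2,\dots,x_d)$ form a lattice of covolume at most $|m_1|$. By Minkowski's theorem there is a non-zero one with $|k|\le\varepsilon/\delta$ and $|x_i|\le\varepsilon/\bar m_i$ for $i\ge2$.

Since $\varepsilon<1$, we have $k\ne0$. From $|m\cdot x|=|k|\delta$ we get $|x_1|\le d\varepsilon/|m_1|$. Thus $|k|\prod\|k\theta_i\|\le d\varepsilon$. So if $L_n^*$ is unbounded, then so is $L_n$. ∎
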